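\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=2.5cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Reg}{{\rm Reg}}
\newcommand{\Err}{{\rm Err}}
\allowdisplaybreaks

\title{A heavy-tailed Gibbs posterior approach for polynomial-time\\
cutting planes, contextual search and pricing with lies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting-plane methods locate an unknown vector from comparisons, and they underlie contextual search and contextual pricing. When $C$ of the answers are false, the known bounds that separate the cost of the lies from the cost of precision require time exponential in the dimension $d$. We give a polynomial-time method with this property. It uses a Gibbs posterior whose density is a negative power of a convex loss. It finds a point in a convex set containing a ball of radius $r$ after $O(d(C+\log(1/r)))$ calls to a separation oracle that lies $C$ times. It does not need to know $C$, and no algorithm can improve the bound by more than a constant factor. For contextual pricing over $T$ rounds we obtain regret $O(d(C+\log T))$ in polynomial time, for known and for unknown $C$. This answers a question of Castiglioni and Stradi and improves their exponential-time bound $O(Cd+d^2\log T)$. For contextual search with the $\varepsilon$-ball loss we obtain $O(d(C+\log(1/\varepsilon)))$. We also show that, if noisy XOR is hard, no polynomial-time algorithm attains the information-theoretic rate $O(C+d\log(1/\varepsilon))$ for that loss.
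\end{abstract}

\section{Introduction}

Many learning problems reveal an unknown vector only through comparisons. A seller sees whether a price was accepted, a classifier is told that it made a mistake, and an optimizer receives a half-space that should contain the solution. We study such problems when an adversary may falsify $C$ of the answers, and we ask what can be guaranteed in polynomial time.

When all answers are true, the center-of-gravity method finds a point of a convex subset of the unit ball of $\R^d$ after $O(d\log(1/r))$ cuts, provided that the set contains a ball of radius $r$. The method has a polynomial-time implementation \cite{bertsimas2004}, and cutting planes give efficient online learners for half-spaces \cite{maass1994}. A single false cut, however, can discard the target. Restarting repairs this at a cost of $O((C+1)d\log(1/r))$ cuts. In dimension one the problem is the R\'enyi--Ulam game, where the two costs add and $O(C+\log(1/r))$ comparisons suffice \cite{rivest1980,pelc2002}. The classical strategy weights each candidate by the number of answers that it contradicts. In dimension $d$ these weights are not log-concave, and even finding the heaviest candidate is NP-hard \cite{amaldi1995}.

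The same obstacle appears in contextual search, where the adversary chooses the direction of each comparison \cite{cohen2020,lobel2018,liu2021}. Krishnamurthy, Lykouris, Podimata and Schapire \cite{krishnamurthy2023} introduced corruptions into this model. For the $\varepsilon$-ball loss, which counts the guesses that miss by more than $\varepsilon$, they obtained $O(d^3(C+\log T)\log T\log(d/\varepsilon))$ over $T$ rounds in quasi-polynomial time. Paes Leme, Podimata and Schneider \cite{paesleme2022} reached the optimal rate $O(C+d\log(1/\varepsilon))$, in time exponential in $d$. For the absolute loss they gave an efficient algorithm with regret $O(C+d\log T)$; see \cite{cosson2026,sakaue2026} for recent horizon-free results on that loss. A bound on the absolute loss controls the $\varepsilon$-ball loss only after division by $\varepsilon$.

In contextual pricing, an overestimate of any size loses the sale. Without corruptions, regret $O(d\log\log T+d\log d)$ is attainable \cite{liu2021}. For known $C$, the reduction of Gupta, Guruganesh, Paes Leme and Schneider \cite{gupta2025} multiplies this bound by $C+1$. Bounds in which $C$ and $T$ appear in separate terms were obtained in \cite{kalupahana2026} for $d=1$; see also \cite{product2026} for further recent work. For general $d$, Castiglioni and Stradi \cite{castiglioni2026} proved the bound $O(Cd+d^2\log T)$ for known $C$, with a running time of order $T^d$. In their Section 7 they ask for algorithms that run in time polynomial in $d$ and $T$.

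We know of no polynomial-time method, for any of these three problems, whose bound is a sum of ${\rm poly}(d)\,C$ and ${\rm poly}(d)$ times the logarithm of the precision or horizon. This paper gives one. We keep a convex cumulative loss $f$ and use the density proportional to $f^{-(d+2)}$. Its tails are polynomial, so one false cut changes $f$ by at most a constant factor at every point, however far that point is from the current estimate. The density also lifts to a log-concave measure in one more dimension. This makes it computable and ensures that every cut makes progress.

Several ingredients are borrowed. The comparison with an arbitrary distribution is the PAC-Bayesian argument of \cite{catoni2007}. Student-type weights, and the comparison of a heavy-tailed measure with its translate, are used for sparse regression in \cite{dalalyan2012} and with the quantile loss in \cite{mai2024}. Negative powers of convex functions are the densities of Borell's convex measures \cite{borell1975}. Soft log-concave updates around a centroid appear in \cite{paesleme2022}, and randomly shifted guesses in \cite{liu2021}. Balancing the norm of a solution against a volume, in homogeneous coordinates, is familiar from rescaled perceptron methods \cite{dunagan2008,dadush2020}.

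We prove that $\Theta(d(C+\log(1/r)))$ is the query complexity of finding a point with a lying separation oracle, for $r\le 1/(4d)$, and that it is attained in polynomial time. We then obtain polynomial-time bounds of order $d(C+\log(1/\varepsilon))$ for contextual search and $d(C+\log T)$ for contextual pricing. When $C$ is known, the pricing algorithm also tolerates Massart noise. Finally, we show that the rate of \cite{paesleme2022} for the $\varepsilon$-ball loss cannot be attained in polynomial time, under an average-case hardness assumption.

Section \ref{sc_model} defines the problems and the posterior. The guarantees are stated in Section \ref{sc_theory}, and the running time is treated in Section \ref{sc_implement}. Section \ref{sc_appli} gives applications to half-spaces and to convex minimization, and Section \ref{sc_conclusion} lists what we leave open. The proofs are collected in Appendix \ref{sc_proofs}.

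\section{Model and method}
\label{sc_model}

{\bf Notations:} We write $\|\cdot\|$ for the Euclidean norm and $B(\theta,r)$ for the closed ball. Throughout, $n=d+1$, $\Theta=B(0,2)\subset\R^d$, and $\pi$ is the uniform distribution on $\Theta$. The Kullback--Leibler divergence is $\mathcal K(Q,\pi)$. The symbols $\mathcal C_1,\mathcal C_2,\dots$ denote absolute constants. Running time counts arithmetic operations on real numbers, and algorithms may be randomized.

\subsection{Problem statement}

\paragraph{Cutting planes with lies.}
An unknown convex set $K\subset B(0,1)$ contains a ball of radius $r$. The learner queries points $\hat\theta_1,\hat\theta_2,\dots$. The oracle may accept $\hat\theta_t$ only if $\hat\theta_t\in K$, and this ends the game. Otherwise it rejects the point and returns a vector $g_t\ne0$. A rejection is \emph{truthful} if
\[
\hat\theta_t\notin K\qquad\text{and}\qquad \langle g_t,\theta-\hat\theta_t\rangle\ge0\quad\text{for all }\theta\in K .
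\]
Any other rejection is a \emph{lie}. The oracle tells at most $C$ lies, at times of its choice.

\paragraph{Contextual search and pricing.}
A vector $\theta^*\in B(0,1)$ is unknown. In round $t=1,\dots,T$, with $T\ge2$, the adversary reveals a context $x_t$ with $0<\|x_t\|\le1$. Its value is $v_t=\langle x_t,\theta^*\rangle$. The learner announces $p_t\in\R$. The true answer is $\sigma_t^*=+1$ if $v_t\ge p_t$, and $\sigma^*_t=-1$ otherwise. The learner sees only a sign $\sigma_t$, which may differ from $\sigma_t^*$. The adversary knows all the past random choices of the learner. The $\varepsilon$-ball loss and the pricing regret are
\[
\Err_\varepsilon=\sum_{t=1}^T\one\{|p_t-v_t|>\varepsilon\},
\qquad
\Reg=\sum_{t=1}^T\big(v_t-p_t\one\{p_t\le v_t\}\big).
\]
For pricing we assume that $v_t\in[0,1]$. Allowing all real prices is only a convenience. If $p_t\notin[0,1]$, the true answer is known in advance, and posting the nearest point of $[0,1]$ does not increase the regret.

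\subsection{A heavy-tailed Gibbs posterior approach}

A \emph{score} is a continuous convex function $f:\Theta\to(0,\infty)$. We associate with it a posterior, a level and a potential:
\begin{equation}
\label{eq_posterior}
\hat\rho_f(\dd\theta)\propto f(\theta)^{-(d+2)}\,\pi(\dd\theta),
\qquad
L_f=\frac1n\,\E_{\hat\rho_f}f,
\qquad
Z(f)=\int f^{-n}\,\dd\pi .
\end{equation}
Thus $\hat\rho_f$ is the Gibbs posterior for $\log f$ at inverse temperature $d+2$. For example, $f(\theta)=(\varsigma^2+\|\theta\|^2)^{1/2}$ gives a Student distribution with two degrees of freedom, restricted to $\Theta$.

The algorithms use $\hat\rho_f$ only through a \emph{summary} $(\hat\theta,\omega,L)$, which is recomputed whenever $f$ changes. Here $\hat\theta\in\Theta$ estimates the posterior mean, $\omega(a)$ estimates $\E_{\hat\rho_f}|a|$ for each affine function $a$, and $L$ estimates $L_f$.

Fix $\gamma\in(0,1]$ and put $\ell_\gamma(u)=\gamma|u|-u$. Suppose that we are told that the target satisfies $a\ge0$, where $a$ is a nonzero affine function with $a(\hat\theta)\le0$. The updated score is
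\begin{equation}
\label{eq_update}
U(f,a)(\theta)=f(\theta)+\lambda(a)\,\ell_\gamma(a(\theta)),
\qquad
\lambda(a)=\frac{\eta\gamma L}{\omega(a)} ,
\end{equation}
where $\eta\le1/128$ is an absolute constant fixed in Appendix \ref{sc_lemmas}. For $\gamma=1$, the update penalizes the points that contradict the answer and leaves the others unchanged. For $\gamma<1$, it also rewards the points that agree.

\begin{algo}[cutting planes]
\label{alg_cut}
Take $\gamma=1$ and $f_1\equiv1$. In round $t$, query the point $\hat\theta_t$ of the summary of $f_t$. If it is rejected, put $a_t(\theta)=\langle g_t,\theta-\hat\theta_t\rangle$ and $f_{t+1}=U(f_t,a_t)$.
\end{algo}

The contextual algorithms also start from $f_1\equiv1$, and they keep $f_{t+1}=f_t$ in rounds without an update. In terms of the summary $(\hat\theta_t,\omega,L_t)$ of $f_t$, we write
\[
\hat v_t=\langle x_t,\hat\theta_t\rangle,\qquad h_t(\theta)=\langle x_t,\theta\rangle-\hat v_t,\qquad \omega_t=\omega(h_t).
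\]

\section{Theoretical guarantee}
\label{sc_theory}

\subsection{Assumptions}

The first assumption says how accurate a summary has to be.

\begin{assume}
\label{as_summary}
Every summary $(\hat\theta,\omega,L)$ of a score $f$ satisfies, for all nonzero affine functions $a$,
\[
\big|a(\hat\theta)-\E_{\hat\rho_f}a\big|\le\frac\gamma2\,\E_{\hat\rho_f}|a|,
\qquad
\frac12\le\frac{\omega(a)}{\E_{\hat\rho_f}|a|}\le2,
\qquad
\frac12\le\frac{L}{L_f}\le2 .
\]
\end{assume}

This is not a condition on the data. The exact quantities satisfy it, and Proposition \ref{prop_time} meets it in polynomial time with high probability. It is in force in every statement about our algorithms.

\begin{assume}
\label{as_adaptive}
After $p_t$ is announced, a sign $\sigma_t^0$ is drawn. Given everything that precedes it, $\sigma_t^0\neq\sigma_t^*$ with probability at most $(1-\gamma)/2$. The adversary sees $p_t$ and $\sigma_t^0$ and chooses $\sigma_t$, with $\sigma_t\ne\sigma_t^0$ in at most $C$ rounds.
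\end{assume}

For $\gamma=1$, this is an adversary who tells at most $C$ lies after seeing the guesses. For $\gamma<1$, the lies come on top of Massart noise.

\begin{assume}
\label{as_blind}
The adversary marks at most $C$ rounds, and decides whether to mark round $t$ before $p_t$ is drawn. In unmarked rounds $\sigma_t=\sigma_t^*$. In marked rounds $\sigma_t$ is arbitrary and may depend on $p_t$.
\end{assume}

This includes the model of \cite{paesleme2022}, where a value is perturbed before the guess is made. We use it only for pricing with unknown $C$, where some such restriction is necessary (Remark \ref{rmk_unknown}).

The last assumption is used only for the computational lower bound. Let $I_1,I_2,\dots$ be independent uniform $k$-subsets of $\{1,\dots,m\}$. Under the \emph{null} law, the labels $y_t$ are independent uniform signs. Under the \emph{planted} law, $z\in\{\pm1\}^m$ is uniform, and $y_t$ is $\prod_{i\in I_t}z_i$, flipped independently with probability $\beta$.

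\begin{assume}
\label{as_xor}
For every fixed $\beta\in(0,1/2)$ and all sufficiently large fixed $k$, no ${\rm poly}(m)$-time test given $\lfloor m^{k/4}\rfloor$ pairs $(I_t,y_t)$ has error probability at most $1/4$ under both laws for all large $m$.
\end{assume}

This is a form of the noisy XOR assumption; see \cite{alekhnovich2003,daniely2016} for closely related forms. The known polynomial-time tests need about $m^{k/2}$ pairs, and there are lower bounds of about that order for statistical query algorithms \cite{feldman2018}.

\subsection{Main results}

\subsubsection{Cutting planes}

We begin with an oracle inequality that holds for every sequence of answers. Let
$V_N(\theta)=\#\{t\le N: a_t(\theta)<0\}$ be the number of cuts that $\theta$ contradicts.

\begin{theorem}
\label{thm_main}
If Algorithm \ref{alg_cut} receives $N$ cuts, then for every probability distribution $Q$ on $\Theta$,
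\[
N\le\mathcal C_1\Big\{d\,\E_{\theta\sim Q}V_N(\theta)+\mathcal K(Q,\pi)\Big\}.
\]
\end{theorem}

If $Q$ is uniform on a ball of radius $r$ inside $K$, then $V_N\le C$ on its support and $\mathcal K(Q,\pi)=d\log(2/r)$. This gives the following bound, for which the algorithm needs neither $C$ nor $r$.

\begin{cor}
\label{cor_cut}
Against an oracle that tells at most $C$ lies, Algorithm \ref{alg_cut} has a query accepted after at most $\mathcal C_1d\,(C+\log(2/r))$ rejections.
\end{cor}

The bound is optimal up to the constant.

\begin{prop}
\label{prop_lower}
Let $d\ge2$ and $r\le1/(4d)$. For every randomized algorithm, even one that knows $C$ and $r$ and has unlimited time, there are a set $K$ and an oracle with at most $C$ lies for which the expected number of queries is at least $d(C+\log(1/r))/8$.
\end{prop}

\begin{rmk}
If $C$ is known, the oracle may also be allowed to lie by accepting points outside $K$. Repeat each query until it has been accepted $C+1$ times, in which case it belongs to $K$, or until its rejections outnumber its acceptances. In the second case, pass one rejection to Algorithm \ref{alg_cut}. A query abandoned after $j$ acceptances uses $2j+1$ calls, and at least $j$ of them are lies. The repetitions therefore add $O(C+1)$ calls.
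\end{rmk}

\subsubsection{Contextual search}

\begin{algo}[search]
\label{alg_search}
Take $\gamma=1$. Draw a uniform sign $\xi_t$ and guess $p_t=\hat v_t+\xi_t\varepsilon/2$. If $\sigma_t=\xi_t$, put $f_{t+1}=U(f_t,\xi_th_t)$.
\end{algo}

\begin{theorem}
\label{thm_search}
Let $\varepsilon\in(0,1]$, and let Assumption \ref{as_adaptive} hold with $\gamma=1$. Algorithm \ref{alg_search}, which does not use $C$, satisfies
\[
\E\,\Err_\varepsilon\le\mathcal C_2\,d\,\big(C+\log(4/\varepsilon)\big).
\]
\end{theorem}

The second term matches the optimal rate of \cite{paesleme2022}, and the first is larger by a factor $d$. The next result shows that an efficient algorithm has to pay an unbounded factor here.

\begin{theorem}
\label{thm_hard}
Let Assumption \ref{as_xor} hold, and fix any constants $\alpha,\nu\ge1$. There is no algorithm that is given $(d,T,\varepsilon,C)$, runs in time ${\rm poly}(d,T,1/\varepsilon)$, and guarantees
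\[
\E\,\Err_\varepsilon\le\alpha C+(d/\varepsilon)^{\nu}\,T^{1-1/\nu}.
\]
This holds even if the contexts are fixed in advance, and $\sigma_t$ compares $p_t$ with a value $\tilde v_t$ that is fixed in advance and differs from $v_t$ in at most $C$ rounds.
\end{theorem}

The proof uses Daniely's low-degree representation of parity on typical inputs \cite{daniely2016}.

\subsubsection{Contextual pricing}

We first suppose that $C$ and $\gamma$ are known. Put $H=2T^2e^{\gamma C}$ and $\delta=1/(8nTH)$.

\begin{algo}[pricing, known $C$]
\label{alg_known}
If $\omega_t\ge\delta$, post $p_t=\hat v_t$ and put $f_{t+1}=\max\{U(f_t,\sigma_th_t),1\}$. Otherwise post $p_t=\hat v_t-1/T$.
\end{algo}

\begin{theorem}
\label{thm_known}
Under Assumption \ref{as_adaptive}, with probability at least $1-1/T$, Algorithm \ref{alg_known} satisfies
\[
\Reg\le\mathcal C_3\,d\left(\frac C\gamma+\frac{\log T}{\gamma^2}\right).
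\]
\end{theorem}

For $\gamma=1$ the bound is $O(d(C+\log T))$. It improves the second term of \cite{castiglioni2026} by a factor $d$. It improves the bound $O((C+1)d\log(d\log T))$ of \cite{gupta2025} once $C$ is large compared with $\log T/\log(d\log T)$; for smaller $C$, that bound is the better one. An elementary argument shows that the term $dC$ cannot be reduced under Assumption \ref{as_adaptive}.

\begin{prop}
\label{prop_price_lower}
Let $d\ge2$ and $T\ge d^2(C+1)$. For every algorithm there is an instance satisfying Assumption \ref{as_adaptive} with $\gamma=1$ on which $\E\,\Reg\ge(d-1)(C+1)/4$.
\end{prop}

When $C$ is unknown, no estimate can be trusted for ever, and the learner keeps testing it at random times.

\begin{algo}[pricing, unknown $C$]
\label{alg_unknown}
Take $\gamma=1/2$ and $M_0=1$. In round $t$, put $M_t=\max\{M_{t-1},L_t/8\}$ and $q_t=\min\{1,T\omega_t\}$.
\begin{itemize}
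\item With probability $q_t$, \emph{explore}: post $p_t=\hat v_t$ and put $f_{t+1}=\max\{U(f_t,\sigma_th_t),M_t\}$.
\item Otherwise post $p_t=\hat v_t-1/T$. If $\sigma_t=-1$, put $f_{t+1}=\max\{U(f_t,-h_t-1/T),M_t\}$.
\end{itemize}
\end{algo}

\begin{theorem}
\label{thm_unknown}
Under Assumption \ref{as_blind}, Algorithm \ref{alg_unknown}, which does not use $C$, satisfies
\[
\E\,\Reg\le\mathcal C_4\,d\,(C+\log T).
\]
\end{theorem}

\begin{rmk}
\label{rmk_unknown}
No such result is possible under Assumption \ref{as_adaptive}. Suppose that an algorithm that is not given $C$ has expected regret $R$ on the uncorrupted instance in the proof of Proposition \ref{prop_price_lower}, with $d=2$. With probability at least $1/2$, it posts at most $4R$ prices above $1/2$. Hence $4R$ lies force expected regret at least $(T-4R)/4$ on the other instance.
\end{rmk}

\section{Implementation}
\label{sc_implement}

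A summary of $f$ can be read from uniform samples of the convex body
\[
D_f=\{(s,s\theta):\ \theta\in\Theta,\ 0\le s\le1/f(\theta)\}\subset\R^{n}.
\]
Draw $J$ independent, nearly uniform points $(s_i,s_i\theta_i)$ of $D_f$ by a geometric random walk, and put
\begin{equation}
\label{eq_summary}
\hat\theta=\frac{\sum_is_i\theta_i}{\sum_is_i},
\qquad
\omega(a)=\frac{\sum_is_i|a(\theta_i)|}{\sum_is_i},
\qquad
L=\frac{J}{(n+1)\sum_is_i}.
\end{equation}

\begin{prop}
\label{prop_time}
Let $\zeta\in(0,1)$. In each of Algorithms \ref{alg_cut}--\ref{alg_unknown}, the summaries \eqref{eq_summary} can be computed so that Assumption \ref{as_summary} holds for all of them with probability at least $1-\zeta$. The $j$-th summary, and each evaluation of its $\omega$, takes time ${\rm poly}(d,j,1/\gamma,1/\zeta)$.
\end{prop}

With probability at least $1-\zeta$, the implemented run coincides with an ideal run in which any inaccurate summary is replaced by the exact one. Our theorems apply to the ideal run. Thus Corollary \ref{cor_cut} holds with probability at least $1-\zeta$, in total time ${\rm poly}(d,C,\log(2/r),1/\zeta)$.

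For the contextual problems we take $\zeta=1/T$. A round costs at most $4$, so this adds at most $4$ to the bounds in expectation. It adds $1/T$ to the failure probability in Theorem \ref{thm_known}. The total running time is ${\rm poly}(d,T,1/\gamma)$.

\section{Applications}
\label{sc_appli}

\subsection{Online learning of half-spaces with label errors}

Examples $(x_t,y_t)$, with $0<\|x_t\|\le1$ and $y_t\in\{\pm1\}$, arrive in an arbitrary order. We predict with the half-space defined by the current query $\hat\theta$ of Algorithm \ref{alg_cut}. A mistake is a round with $y_t\langle x_t,\hat\theta\rangle\le0$. After a mistake, we pass the vector $y_tx_t$ to the algorithm.

\begin{cor}
\label{cor_half}
For every $u\in B(0,1)$ and $r\in(0,1]$, the number of mistakes is at most
\[
\mathcal C_1d\,\Big(\#\{t:y_t\langle x_t,u\rangle<r\}+\log(2/r)\Big).
\]
\end{cor}

Each error of $u$ costs $O(d)$ mistakes, whatever the margin. The corresponding cost is of order $1/r$ for the perceptron and $d\log(1/r)$ for a restarted cutting-plane method. In the batch setting, a ratio of order $d$ up to logarithms follows from \cite{kearns1993}.

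\subsection{Convex minimization with arbitrary gradient errors}

Let $\varphi:\R^d\to\R$ be convex. At $\hat\theta_t$ an oracle returns a subgradient of $\varphi$, except in $C$ rounds where it returns any vector. We pass the negative of this vector to Algorithm \ref{alg_cut}, replacing a zero vector by any nonzero one.

\begin{cor}
\label{cor_convex}
After $N\ge1$ calls,
\[
\min_{t\le N}\varphi(\hat\theta_t)-\min_\Theta\varphi
\le\Big(\max_\Theta\varphi-\min_\Theta\varphi\Big)\exp\Big(C-\frac{N}{\mathcal C_1d}\Big).
\]
\end{cor}

The best iterate therefore converges linearly even when a fraction $1/(2\mathcal C_1d)$ of the gradients is arbitrary. The robust method of \cite{paesleme2022} controls the cumulative error, and its guarantee for the best iterate is of order $(C+d\log N)/N$.

\section{Conclusion}
\label{sc_conclusion}

A posterior proportional to a negative power of a convex loss limits the effect of every false cut and can still be sampled. It attains the optimal query complexity for cutting planes with lies in polynomial time. It also gives polynomial-time algorithms for contextual search and pricing in which the number of lies is not multiplied by any function of the precision or the horizon.

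We have not determined the best coefficient of $C$ for efficient contextual search. It is $O(d)$ by Theorem \ref{thm_search}, and it is unbounded under Assumption \ref{as_xor}. For pricing under Assumption \ref{as_blind}, we prove no lower bound on this coefficient. Finally, our running times are large polynomials, and Algorithm \ref{alg_known} works at a resolution $\delta$ that is exponentially small in $C$. Faster implementations would be needed in practice.

\appendix
\section{Proofs}
\label{sc_proofs}

The lemmas, and the absolute constants $\eta$ and $c_0$, are given in Appendix \ref{sc_lemmas}. In the contextual proofs we write $r_t=h_t(\theta^*)=v_t-\hat v_t$, so that $|r_t|\le3$.

\subsection{Proofs for cutting planes}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
We have $a_t(\hat\theta_t)=0$ and $Z(f_1)=1$, so Lemma \ref{lem_step}(ii) gives
\[
\log Z(f_{N+1})\le-c_0N .
\]
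If $a_t(\theta)\ge0$, then $f_{t+1}(\theta)=f_t(\theta)$. Otherwise $f_{t+1}(\theta)\le\frac54f_t(\theta)$, by Lemma \ref{lem_step}(i). Hence $\log f_{N+1}\le V_N/4$ on $\Theta$. By Lemma \ref{lem_dv},
\[
\log Z(f_{N+1})\ge-n\,\E_Q\log f_{N+1}-\mathcal K(Q,\pi)\ge-\frac n4\,\E_QV_N-\mathcal K(Q,\pi).
\]
Since $n/4\le d$, the theorem holds with $\mathcal C_1=1/c_0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_lower}]
\textit{Step 1: the cost of the lies.}
Let $K_j=B(e_j/2,r)$ for $j=1,\dots,d$. Consider the following rule, which rejects every query $\hat\theta$.
\begin{itemize}
\item If some coordinate satisfies $\hat\theta_i>r$, take the first such $i$, return $-e_i$ and \emph{charge} the index $i$. For $j\ne i$ this is truthful, because $\theta_i\le r<\hat\theta_i$ on $K_j$.
\item Otherwise return $(1,\dots,1)$. This is truthful for every $j$, because on $K_j$ we have $\sum_i\theta_i\ge\frac12-r\sqrt d>\frac14\ge\sum_i\hat\theta_i$.
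\end{itemize}
The oracle for $K_j$ follows the rule until it would charge $j$ for the $(C+1)$-th time, and is truthful from then on. It tells at most $C$ lies.

In $N_0=\lfloor d(C+1)/2\rfloor$ rounds against the rule, at most $d/2$ indices are charged more than $C$ times. For uniform $j$, the first $N_0$ queries are therefore all rejected with probability at least $1/2$. So, for some $j$, the expected number of queries is at least $(N_0+1)/2\ge d(C+1)/4$.

\textit{Step 2: the cost of precision.}
This part is the classical bisection argument, and it uses no lies. Put $k=\lceil\frac12\log_2(1/r)\rceil$. Bisect the cube $[-d^{-1/2},d^{-1/2})^d$ into half-open boxes, cycling through the coordinates, to depth $dk$. Each leaf is a cube with side larger than $\sqrt{r/d}\ge2r$. Let $K$ be a uniformly random leaf.

A query outside the initial cube is rejected with a facet of that cube. Any other query outside $K$ is rejected with the first bisection that separates it from $K$, and we also reveal the path to $K$ up to and including this bisection. When a query is accepted, we reveal the whole path. Given what has been revealed, the remaining turns of the path are independent fair bits. Each query thus reveals at most $2$ new turns in conditional expectation. All $dk$ turns are revealed when the game ends, so the expected number of queries is at least $dk/2\ge\frac d4\log(1/r)$.

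The larger of the two bounds is at least their average, which proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_half}]
Take $Q$ uniform on $B(u,r)\subset\Theta$. Consider a mistake with $y_t\langle x_t,u\rangle\ge r$. Every $\theta\in B(u,r)$ satisfies $y_t\langle x_t,\theta\rangle\ge0\ge y_t\langle x_t,\hat\theta\rangle$, so it does not contradict the cut. Apply Theorem \ref{thm_main}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_convex}]
We may assume that the left-hand side is positive, so that no true subgradient at a query is zero. Write it as $\epsilon(\max_\Theta\varphi-\min_\Theta\varphi)$ with $\epsilon\in(0,1]$. Let $u$ minimize $\varphi$ on $\Theta$, and take $Q$ uniform on $(1-\epsilon)u+\epsilon\Theta$. By convexity, $\varphi(\theta)\le\varphi(\hat\theta_t)$ for all $t\le N$ and all $\theta$ in this set. Such a $\theta$ contradicts no cut that comes from a true subgradient. Theorem \ref{thm_main} gives $N\le\mathcal C_1d(C+\log(1/\epsilon))$, which is the claim.
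\end{proof}

\subsection{Proofs for contextual search}

\begin{proof}[\bf Proof of Theorem \ref{thm_search}]
The rounds with an update form a run of Algorithm \ref{alg_cut} with $g_t=\xi_tx_t$. Let $N$ be their number. If such a round has $\sigma_t=\sigma_t^*$, then $\xi_tr_t\ge\varepsilon/2$, and hence $\xi_th_t\ge0$ on $B(\theta^*,\varepsilon/2)$. Theorem \ref{thm_main}, with $Q$ uniform on this ball, gives
\[
N\le\mathcal C_1d\,(C+\log(4/\varepsilon)).
\]
A guess can miss by more than $\varepsilon$ only if $|r_t|>\varepsilon/2$. This event is determined before $\xi_t$ is drawn. Given the event, $\xi_t$ equals the sign of $r_t$ with probability $1/2$. In that case $\sigma_t^*=\xi_t$, so the round has an update or a lie. Therefore $\E\,\Err_\varepsilon\le2(\E N+C)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_hard}]
Suppose that such an algorithm exists. Put $\beta=1/(1000(\alpha+1))$ and $R=\lceil\sqrt{2k\log(2/\beta)}\rceil$. Fix $k$ so large that Assumption \ref{as_xor} applies and $k>6\nu^2R$. Let $T=\lfloor m^{k/4}\rfloor$. Asymptotic notation refers to $m\to\infty$.

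\textit{Step 1: a linear representation.}
Put $S_I=\sum_{i\in I}z_i$, so that $\prod_{i\in I}z_i=(-1)^{(k-S_I)/2}$. At most $R+1$ integers $S\in[-R,R]$ have the parity of $k$. Let $P(S)=\sum_{j=0}^Rb_jS^j$ equal $(-1)^{(k-S)/2}$ at these integers. With $\one_I\in\{0,1\}^m$ the indicator vector of $I$, define
\[
\Phi(I)=\big(\one_I^{\otimes j}\big)_{j=0}^R,\qquad \Psi(z)=\big(b_jz^{\otimes j}\big)_{j=0}^R .
\]
These vectors have dimension $d=O(m^R)$, and $\langle\Phi(I),\Psi(z)\rangle=P(S_I)$. The integers $A_1=\lceil\|\Phi(I)\|\rceil=O(1)$ and $A_2=\lceil\|\Psi(z)\|\rceil=O(m^{R/2})$ do not depend on $I$ or $z$. Put $\Delta=1/(A_1A_2)$ and $\varepsilon=\Delta/2$. By the choice of $k$,
\[
(d/\varepsilon)^\nu=O(m^{3\nu R/2})=o(T^{1/\nu}).
\]

\textit{Step 2: the test.}
Run the algorithm with $C=\lfloor20\beta T\rfloor$ on the contexts $x_t=\Phi(I_t)/A_1$, and answer according to $\tilde v_t=\Delta y_t$. Let $W=\#\{t:|p_t-\tilde v_t|>\varepsilon\}$. Declare the law planted if $W<T/3$. The test takes time ${\rm poly}(m)$.

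Under the null law, $y_t$ is a fair sign independent of $p_t$ and of the past, and no guess is within $\varepsilon$ of both $\Delta$ and $-\Delta$. So $W$ stochastically dominates a binomial $(T,1/2)$ variable, and the error probability tends to zero.

Under the planted law, take $\theta^*=\Psi(z)/A_2$, so that $v_t=\Delta P(S_{I_t})$. Then $\tilde v_t=v_t$ unless the label was flipped or $|S_{I_t}|>R$. By Hoeffding's inequality, the latter has probability at most $2e^{-R^2/(2k)}\le\beta$. By Markov's inequality, with probability at least $9/10$ there are at most $C$ rounds with $\tilde v_t\ne v_t$. Conditionally on any such data and $z$,
\[
\E W\le(\alpha+1)C+o(T)\le T/50+o(T),
\]
so $W\ge T/3$ with probability at most $1/10$ for large $m$. The error probability is at most $1/5$, which contradicts Assumption \ref{as_xor}.
\end{proof}

\subsection{Proofs for contextual pricing}

Both algorithms post prices $p_t\ge-3$, so every round has regret at most $4$.

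\begin{proof}[\bf Proof of Theorem \ref{thm_known}]
\textit{Step 1: the score of $\theta^*$ stays below $H$.}
In a round with an update, put $G^{\pm1}=U(f_t,\pm h_t)(\theta^*)$. Here $p_t=\hat v_t$, so $\sigma_t^*r_t=|r_t|$. By Assumption \ref{as_adaptive}, the conditional mean of $\sigma_t^0r_t$ is at least $\gamma|r_t|$. The conditional mean of $G^{\sigma_t^0}$ is therefore at most $f_t(\theta^*)$.

By Lemma \ref{lem_step}(i), the numbers $\max\{G^{+1},1\}$ and $\max\{G^{-1},1\}$ are within a factor $(1+\gamma/4)/(1-\gamma/4)\le e^\gamma$ of each other. Also $\max\{G,1\}\le G+1$ for $G>0$. Consequently,
\[
f_{t+1}(\theta^*)\le e^{\gamma\one\{\sigma_t\ne\sigma_t^0\}}\big(G^{\sigma_t^0}+1\big).
\]
Let $C_t$ count the rounds $j<t$ with $\sigma_j\ne\sigma_j^0$. It follows that
\[
e^{-\gamma C_t}f_t(\theta^*)+T+1-t,\qquad t=1,\dots,T+1,
\]
is a nonnegative supermartingale that starts at $T+1$. By the maximal inequality, it stays below $2T^2$ with probability at least $1-(T+1)/(2T^2)\ge1-1/T$. On this event, $f_t(\theta^*)\le H$ for all $t\le T+1$. We work on it from now on.

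\textit{Step 2: rounds without an update.}
Since $f_t\ge1$, we have $L_{f_t}\ge1/n$. If $\omega_t<\delta$, Lemma \ref{lem_translate} and Assumption \ref{as_summary} give
\[
|r_t|\le8n\,\omega_tf_t(\theta^*)\le8n\delta H=1/T .
\]
Thus $p_t\le v_t\le p_t+2/T$. These rounds have total regret at most $2$.

\textit{Step 3: rounds with an update.}
By Lemma \ref{lem_count} with $\omega_0=\delta$, their number $N$ satisfies
\[
c_0\gamma^2N\le n\log(4TH/\delta)=n\big(2\gamma C+\log(128\,nT^6)\big).
\]
Since $\Reg\le4N+2$, the theorem follows when $d\le T$. When $d>T$, it follows from $\Reg\le4T$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_price_lower}]
Cycle through the contexts $x^{(i)}=(e_i+e_d)/\sqrt2$, for $i=1,\dots,d-1$. Each appears at least $d(C+1)$ times. First take $\theta^*=e_d/\sqrt2$ and no lies, so that every value is $1/2$. Let $N_i$ count the prices above $1/2$ posted at $x^{(i)}$. Each of them has regret $1/2$. If $\mathbb P(N_i>C)\ge1/2$ for all $i$, the claim follows.

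Otherwise fix $i$ with $\mathbb P(N_i\le C)>1/2$ and take $\theta^*=x^{(i)}$. This raises the value of $x^{(i)}$ to $1$ and changes no other value. The adversary gives the answers of the first instance for as long as its budget allows. This requires a lie only when a price above $1/2$ is posted at $x^{(i)}$, so the two runs coincide on $\{N_i\le C\}$. On that event, at least $d(C+1)-C\ge(d-1)(C+1)$ rounds have regret at least $1/2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_unknown}]
\textit{Step 1: deterministic facts.}
By Lemma \ref{lem_translate} and Assumption \ref{as_summary}, $L_t/8\le\min f_t\le2nL_t$. The floor in the update gives $f_t\ge M_{t-1}$ by induction. Hence
\begin{equation}
\label{eq_floor}
f_t\ge M_t,\qquad \frac1{2n}\le\frac{L_t}{M_t}\le8 .
\end{equation}
For $a=-h_t-1/T$ we have $a(\hat\theta_t)=-1/T$. The first part of Assumption \ref{as_summary} gives $1/T\le2\E_{\hat\rho_{f_t}}|a|$, and so
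\begin{equation}
\label{eq_nosale}
\omega(-h_t-1/T)\ge\frac1{4T}.
\end{equation}
In an unmarked round, any function $a$ used for an update has $a(\theta^*)\ge0$. Then $\ell_{1/2}(a(\theta^*))\le0$, and \eqref{eq_floor} gives $f_{t+1}(\theta^*)\le f_t(\theta^*)$. In a marked round, $f_{t+1}(\theta^*)\le\frac54f_t(\theta^*)$ by Lemma \ref{lem_step}(i) and \eqref{eq_floor}. Thus $f_t(\theta^*)\le e^C$ for all $t$.

\textit{Step 2: the number of updates.}
The probability that round $t$ explores with $\omega_t<T^{-3}$ is at most $T^{-2}$. With \eqref{eq_nosale}, this shows that with probability at least $1-1/T$ every update has $\omega(a)\ge T^{-3}$. Apply Lemma \ref{lem_count} on this event, and bound the number $N$ of updates by $T$ outside it. We get
\begin{equation}
\label{eq_updates}
\E N\le\frac{4n}{c_0}\big(C+\log(4T^4)\big)+1 .
\end{equation}

\textit{Step 3: the cost of underpricing.}
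Put $\phi_t=f_t(\theta^*)/M_t$, with $M_{T+1}=M_T$. Then $\phi_1=1$, $\phi_t\ge1$, and
\[
\phi_{t+1}-\phi_t\le\frac{f_{t+1}(\theta^*)-f_t(\theta^*)}{M_t}.
\]
Let $\E_t$ denote expectation given everything that precedes the exploration coin of round $t$. By Assumption \ref{as_blind}, this includes whether the round is marked.

Consider a marked round. An update with $a$ raises the score of $\theta^*$ by at most $\frac32\lambda(a)|a(\theta^*)|$. By \eqref{eq_floor} and \eqref{eq_nosale},
\[
\frac{q_t\lambda(h_t)}{M_t}\le4\eta T,\qquad \frac{\lambda(-h_t-1/T)}{M_t}\le16\eta T .
\]
Since $|r_t|\le3$ and $|r_t+1/T|\le4$, we obtain
\begin{equation}
\label{eq_drift_up}
\E_t[\phi_{t+1}-\phi_t]\le\tfrac32(3\cdot4+4\cdot16)\,\eta T=114\,\eta T\le T .
\end{equation}

In an unmarked round, $\phi_{t+1}\le\phi_t$ by Step 1. Call an unmarked round \emph{active} if $q_t<1$ and $\phi_t\ge2$. In an active round, Lemma \ref{lem_step}(i) shows that the updated score of $\theta^*$ stays above the floor $M_t$. An exploration then lowers this score by exactly $\frac12\lambda(h_t)|r_t|$. Since $q_t=T\omega_t$, we have
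\begin{equation}
\label{eq_drift_down}
\E_t[\phi_{t+1}-\phi_t]\le-\frac{q_t\lambda(h_t)}{2M_t}|r_t|=-\frac{\eta TL_t}{4M_t}|r_t|\le-\frac{\eta T}{8n}|r_t| .
\end{equation}
Summing \eqref{eq_drift_up} and \eqref{eq_drift_down}, and using $\phi_{T+1}\ge\phi_1$, gives
\begin{equation}
\label{eq_active}
\E\sum_{t\ {\rm active}}|r_t|\le\frac{8nC}{\eta}.
\end{equation}
If $q_t<1$ and $\phi_t<2$, then Lemma \ref{lem_translate} and $L_{f_t}\ge M_t/n$ give
\begin{equation}
\label{eq_inactive}
|r_t|\le8n\,\phi_t\,\omega_t\le\frac{16n}{T}.
\end{equation}

\textit{Step 4: conclusion.}
An unmarked round without an update has $q_t<1$ and ends in a sale, so its regret is $r_t+1/T$. Every other round costs at most $4$. By \eqref{eq_active} and \eqref{eq_inactive},
\[
\E\,\Reg\le4(C+\E N)+\frac{8nC}\eta+16n+1 .
\]
The theorem follows from \eqref{eq_updates}.
\end{proof}

\subsection{Proof for the implementation}

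\begin{proof}[\bf Proof of Proposition \ref{prop_time}]
We use the notation of Appendix \ref{sc_lemmas}. Suppose that the first $j-1$ summaries were accurate, and let $f$ be the $j$-th score. It is enough to make its summary accurate with probability at least $1-\zeta_j$, where $\zeta_j=\zeta/(2j^2)$. The sampler is stopped at its time bound in any case.

\textit{Step 1: sampling.}
The set $D_f=\{w\in\Gamma:\tilde f(w)\le1\}$ is convex. Membership is decided in time $O(jd)$ by replaying the updates. In all four algorithms $1\le f\le(5/4)^j$, by Lemma \ref{lem_step}(i) and because a floor never exceeds the previous score. Hence $D_f$ contains the ball with center $(4/5)^j(1/2,0)$ and radius $(4/5)^j/4$, and it lies in the ball of radius $3$ about the origin. By Lemma \ref{lem_sample}, we can draw $J$ independent points, each within total variation $\zeta_j/(2J)$ of uniform, in time ${\rm poly}(d,j,J,1/\zeta_j)$. Except with probability $\zeta_j/2$, they coincide with independent copies $W_1,\dots,W_J$ of a uniform point $W$ of $D_f$.

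\textit{Step 2: uniform accuracy.}
Let $\Sigma=\E WW^\top$, and let $\chi$ be the identity or the absolute value. By symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{ledoux1991}, with independent signs $\epsilon_i$,
\[
\E\sup_{A}\Big|\frac1J\sum_i\chi(A(W_i))-\E\chi(A(W))\Big|
\le4\,\E\Big\|\frac1J\sum_i\epsilon_i\Sigma^{-1/2}W_i\Big\|\le4\sqrt{\frac nJ},
\]
where $A$ ranges over the linear forms with $\E A(W)^2\le1$. By Lemma \ref{lem_borell}, $(\E A(W)^2)^{1/2}\le\sqrt2\,b\,\E|A(W)|$. Put $\kappa=\gamma/8$. By Markov's inequality, some $J=O(n/(\gamma\zeta_j)^2)$ ensures that, with probability at least $1-\zeta_j/2$, both empirical errors are at most $\kappa\,\E|A(W)|$ for every linear form $A$.

Integrating in the coordinates $(s,s\theta)$ gives $\E\tilde g(W)=\E_{\hat\rho_f}g/((n+1)L_f)$ for every continuous $g$. Apply the error bounds to $A=\tilde a$ and to $A=\tilde1=s$. There are numbers $\kappa_0,\kappa_1,\kappa_2\in[-\kappa,\kappa]$ such that
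\[
a(\hat\theta)=\frac{\E_{\hat\rho_f}a+\kappa_1\E_{\hat\rho_f}|a|}{1+\kappa_0},
\qquad
\omega(a)=\frac{1+\kappa_2}{1+\kappa_0}\,\E_{\hat\rho_f}|a|,
\qquad
L=\frac{L_f}{1+\kappa_0}.
\]
Assumption \ref{as_summary} follows, because $2\kappa/(1-\kappa)\le\gamma/2$ and $\kappa\le1/8$.
\end{proof}

\subsection{Lemmas}
\label{sc_lemmas}

The first three lemmas are known results.

\begin{lemma}[Donsker and Varadhan; see \cite{catoni2007}]
\label{lem_dv}
For every bounded measurable $g$ on $\Theta$ and every probability distribution $Q$ on $\Theta$, we have $\log\E_\pi e^{g}\ge\E_Qg-\mathcal K(Q,\pi)$.
\end{lemma}

\begin{lemma}[Borell; see {\cite[Theorem 2.4.6]{brazitikos2014}}]
\label{lem_borell}
There is an absolute constant $b\ge1$ such that, for every log-concave probability density on $\R^n$, every linear form $A$ and every integer $j\ge1$, we have $\E|A|^j\le j!\,(b\,\E|A|)^j$.
\end{lemma}

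\begin{lemma}[\cite{kannan1997,lovasz2006}]
\label{lem_sample}
Let a convex body in $\R^n$ be given by a membership oracle, an inscribed ball of radius $r_0$ and an enclosing ball of radius $R_0$. A point whose law is within total variation $\zeta$ of the uniform distribution on the body can be drawn with ${\rm poly}(n,\log(R_0/r_0),1/\zeta)$ oracle calls and operations.
\end{lemma}

We fix
\[
\eta=\frac1{128\,b^2},\qquad c_0=\frac\eta{16}.
\]
Let $\Gamma=\{(s,s\theta):s\ge0,\ \theta\in\Theta\}$, a convex cone in $\R^n$. For a continuous function $g$ on $\Theta$, define $\tilde g(s,s\theta)=s\,g(\theta)$. If $g$ is affine, then $\tilde g$ is linear. If $g$ is convex, then $\tilde g$ is convex and positively homogeneous, and hence subadditive.

For a score $f$, let $\mu_f$ be the probability measure on $\Gamma$ with density proportional to $e^{-\tilde f}$. It is log-concave. The change of variables $\dd w=s^d\,\dd s\,\dd\theta$, together with $\int_0^\infty s^je^{-sf}\dd s=j!\,f^{-j-1}$, gives
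\begin{equation}
\label{eq_lift}
\int_\Gamma e^{-\tilde f}\,\dd w=d!\,{\rm vol}(\Theta)\,Z(f),
\qquad
\E_{\mu_f}\tilde g=\frac{n\int gf^{-n-1}\dd\pi}{\int f^{-n}\dd\pi}=\frac{\E_{\hat\rho_f}g}{L_f}.
\end{equation}

The next lemma is where the heavy tails are used. It says that a point many posterior deviations away already has a proportionally large score.

\begin{lemma}
\label{lem_translate}
For every score $f$, every affine $a$ and every $\theta\in\Theta$,
\[
|a(\theta)|\le4\,\frac{f(\theta)}{L_f}\,\E_{\hat\rho_f}|a| .
\]
Moreover, $L_f/4\le\min_\Theta f\le nL_f$.
\end{lemma}

\begin{proof}
Put $u=(1,\theta)/f(\theta)\in\Gamma$, so that $\tilde f(u)=1$, and put $S=\E_{\mu_f}|\tilde a|$. We have $\Gamma+u\subset\Gamma$, and $\tilde f(w+u)\le\tilde f(w)+1$ for $w\in\Gamma$. Restricting the integral that defines $S$ to $\Gamma+u$ gives
\[
S\ge e^{-1}\,\E_{w\sim\mu_f}|\tilde a(w)+\tilde a(u)|\ge e^{-1}\big(|\tilde a(u)|-S\big).
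\]
Hence $|a(\theta)|/f(\theta)=|\tilde a(u)|\le(e+1)S\le4S$, and $S=\E_{\hat\rho_f}|a|/L_f$ by \eqref{eq_lift}. The choice $a\equiv1$ gives $f\ge L_f/4$. Finally, $\min f\le\E_{\hat\rho_f}f=nL_f$.
\end{proof}

\begin{lemma}
\label{lem_step}
Let $f$ be a score whose summary satisfies Assumption \ref{as_summary}. Let $a$ be a nonzero affine function with $a(\hat\theta)\le0$, and put $g=U(f,a)$. Then $g$ is a score, and
\[
{\rm(i)}\quad|g-f|\le\frac\gamma4\,f\ \text{ on }\Theta,
\qquad\qquad
{\rm(ii)}\quad Z(g)\le e^{-c_0\gamma^2}Z(f).
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(a)$ and $S=\E_{\mu_f}|\tilde a|=\E_{\hat\rho_f}|a|/L_f$. By Assumption \ref{as_summary} and \eqref{eq_lift},
\[
\frac{\eta\gamma}4\le\lambda S\le4\eta\gamma,
\qquad
\E_{\mu_f}\tilde a\le\frac\gamma2\,S .
\]
Lemma \ref{lem_translate} gives $|g-f|\le2\lambda|a|\le8\lambda Sf\le32\eta\gamma f\le\gamma f/4$. This proves (i) and shows that $g$ is positive. It is convex because $\ell_\gamma$ is convex.

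Put $Y=\tilde g-\tilde f=\lambda(\gamma|\tilde a|-\tilde a)$. Then $\E_{\mu_f}Y\ge\gamma\lambda S/2$ and $|Y|\le2\lambda|\tilde a|$. Note that $2b\lambda S\le1/2$. By \eqref{eq_lift} and Lemma \ref{lem_borell},
\[
\frac{Z(g)}{Z(f)}=\E_{\mu_f}e^{-Y}
\le1-\frac{\gamma\lambda S}2+\sum_{j\ge2}(2b\lambda S)^j
\le1-\frac{\gamma\lambda S}2+8b^2(\lambda S)^2 .
\]
Since $8b^2\lambda S\le32b^2\eta\gamma=\gamma/4$, the right-hand side is at most $1-\gamma\lambda S/4\le1-\eta\gamma^2/16$. This proves (ii).
\end{proof}

\begin{lemma}
\label{lem_count}
Start from $f\equiv1$ and make $N\le T$ updates of the form $f\leftarrow\max\{U(f,a),M\}$, where the constant $M$ may change from one update to the next. Let Assumption \ref{as_summary} hold. Suppose that each $a$ is $1$-Lipschitz and satisfies $a(\hat\theta)\le0$ and $\omega(a)\ge\omega_0$, where $\omega_0\in(0,1]$. Suppose also that every score, including the first and the last, satisfies $f(\theta^*)\le H$. Then
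\[
c_0\gamma^2N\le n\log(4TH/\omega_0).
\]
\end{lemma}

\begin{proof}
Taking the maximum with a constant preserves convexity and can only decrease $Z$. By Lemma \ref{lem_step}(ii), the last score $f$ satisfies $Z(f)\le e^{-c_0\gamma^2N}$.

By Lemma \ref{lem_translate} and Assumption \ref{as_summary}, each summary has $L\le8H$. An update therefore raises the Lipschitz constant of the score by at most $2\lambda(a)\le16\eta H/\omega_0\le H/\omega_0$. So the last score is $(TH/\omega_0)$-Lipschitz, and it is at most $2H$ on $B(\theta^*,\omega_0/T)\subset\Theta$. It follows that
\[
Z(f)\ge\Big(\frac{\omega_0}{2T}\Big)^d(2H)^{-n}\ge\Big(\frac{\omega_0}{4TH}\Big)^n .
\]
Comparing the two bounds on $Z(f)$ proves the lemma.
\end{proof}

\end{document}
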